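\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,geometry,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dev}{\mathbb{D}}
\newcommand{\lfs}{\mathcal{L}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\normone}[1]{\|#1\|_1}
\newcommand{\algname}{\texttt{PROBE}}

\title{How Many Higher-Order Weight Queries Are Needed\\ to Approximate a Distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barak and Sabato approximate a target distribution by a size-$K$ pruning of a tree over a data set. On trees of split quality $q$, they obtain an $O(\log K)$ approximation factor from $K-1$ \emph{higher-order} queries, which return the weight of a subtree, and about $K^3$ \emph{basic} queries, which return the weight of one example. We determine how far these two budgets can be reduced. For $q\in(1/2,1)$, $\alpha\in[0,1)$ and a fixed additive error, a constant approximation factor with $K^\alpha$ higher-order queries takes
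\[
K^{\max\{1,\ \alpha+(1-\alpha)(1/H(q)-1)\}+o(1)}
\]
basic queries, where $H$ is the binary entropy. The lower bound holds for all adaptive randomized algorithms. It is matched by an algorithm with approximation factor $2$, and no smaller factor is possible with $o(K)$ higher-order queries. In particular, there is a phase transition at $q^*\approx0.890$, where $H(q^*)=1/2$. Below $q^*$, a near-linear number of basic queries suffices, with no higher-order queries at all. Above $q^*$, a near-linear budget requires $K^{1-o(1)}$ higher-order queries.
\end{abstract}

\section{Introduction}

Suppose that a data set is to be reweighted to resemble a population from which one cannot sample. \citet{BS} proposed to do this with \emph{weight queries}. The examples are the leaves of a known binary tree. A basic query returns the target weight of a leaf, and a higher-order query returns the total weight below a node. The goal is to find a pruning with $K$ nodes and a low \emph{discrepancy}, meaning that the target is nearly uniform below each of its nodes.

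Their algorithm, \texttt{AWP}, is analyzed on trees of \emph{split quality} $q<1$, in which the discrepancy of a child is at most $q$ times that of its parent. For a fixed $q$, its approximation factor is $O(\log K)$. It makes $K-1$ higher-order queries and $\tilde O(K^3/\epsilon^2)$ basic queries, where $\epsilon$ is the discrepancy of its output.

Higher-order queries are the scarce resource in this model. Barak and Sabato justify their use by showing that basic queries cannot estimate the discrepancy of a node, since a single heavy leaf can go unnoticed. This leaves two gaps. One might be able to choose a good pruning without estimating any discrepancy. In addition, a lone heavy leaf deep in the tree violates the split quality assumption. We therefore ask how many queries of each type are needed on the trees for which \texttt{AWP} has a guarantee.

\textbf{Main results:} We show that with $K^\alpha$ higher-order queries, the optimal exponent of $K$ in the number of basic queries is
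\begin{equation}\label{eq:gamma}
\gamma(q,\alpha):=\max\Big\{1,\ \alpha+(1-\alpha)\Big(\frac1{H(q)}-1\Big)\Big\}.
\end{equation}
For instance, $\gamma(q,0)$ equals $1$ up to $q^*\approx0.890$, is about $2.5$ at $q=0.95$, and is about $11.4$ at $q=0.99$.

For the lower bound, we construct targets of split quality $q$ on which almost all basic queries are uninformative. The best pruning has a vanishing discrepancy, and yet any algorithm with a smaller exponent outputs a discrepancy of at least $1$. It follows that for every $\alpha<1$ there is a $q<1$ for which the guarantees of \texttt{AWP} cannot be obtained with $K^\alpha$ higher-order queries.

For the upper bound, we give an algorithm that attains the exponent $\gamma(q,\alpha)$ and outputs a discrepancy of at most $2\,\opt+\epsilon$. For a fixed $\epsilon$ and $q<q^*$, it reduces the number of higher-order queries from $K-1$ to zero, the number of basic queries from $\tilde O(K^3)$ to $\tilde O(K)$, and the factor from $O(\log K)$ to $2$. Unlike \texttt{AWP}, it must be given an upper bound on $q$. It also has an additive error $\epsilon$, and its cost is a polynomial in $1/\epsilon$ whose degree we do not optimize. Lastly, we show that the factor $2$ is optimal.

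\subsection*{Related work}

The closest work is \citet{BS}. Its negative results concern discrepancy estimators, and certain greedy splitting rules. We know of no earlier query lower bound under the split quality assumption, and of no earlier trade-off between the two query types. Near-best prunings have been studied under other forms of access: \citet{BD} assume that the error of a node can be evaluated, and \citet{DLS} learn hierarchical histograms from random samples.

We use several known ideas. Our hard targets start from a multiplicative cascade \citep{KP}, which we modify so that the leaf weights do not betray it. Our algorithm tests nodes using the random probes of \citet{Knuth}. \citet{CD} showed that importance sampling typically needs a sample size exponential in the Kullback--Leibler divergence, which explains the form of the term $1/H(q)-1$. Their lower bound is for the importance sampling estimator, whereas ours must cover adaptive queries of both types. The last stage of our algorithm relies on the observation of \citet{ChD} that differences of $\ell_1$ losses can be estimated from a few queries even when the losses themselves cannot.

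\section{Setting and Notations}

We write $\log$ for the base-$2$ logarithm, $H(q):=-q\log q-(1-q)\log(1-q)$, and $t_+:=\max(t,0)$. The data set $S$ is the set of leaves of a known tree $T$, in which each internal node $v$ has two children $v_L,v_R$. The unknown target is $w:S\to[0,1]$, with $\normone{w}=1$. For a node $v$, let $|v|$ be its depth, $\lfs_v$ its set of leaves, $N_v:=|\lfs_v|$ and $w_v:=w(\lfs_v)$. A node counts as its own ancestor and descendant. The set of descendants exactly $k$ levels below $v$ is denoted $V_k(v)$. A basic query returns $w(x)$ for a leaf $x$, and a higher-order query returns $w_v$ for a node $v$ of any depth.

A \emph{pruning} $P$ is a set of nodes whose leaf sets partition $S$. We say that $P$ \emph{splits} the $|P|-1$ strict ancestors of its nodes. The discrepancies of a node and of a pruning are
\[
\dev_v:=\sum_{x\in\lfs_v}|w(x)-w_v/N_v|,\qquad \dev_P:=\sum_{v\in P}\dev_v,
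\]
and $\opt:=\min_{|P|\le K}\dev_P$. The tree has \emph{split quality} $q$ if $\dev_u\le q\dev_v$ whenever $u$ is a child of $v$.

An algorithm outputs a pruning $P_o$ of size at most $K$. With few higher-order queries it cannot look up the weights of the nodes of $P_o$, so we also require it to output a distribution $w_o$ on $S$. We measure both $\dev_{P_o}$ and $\normone{w_o-w}$.

We also use the deviation from a median $\med_v$ of the weights in $\lfs_v$, defined by $M_v:=\sum_{x\in\lfs_v}|w(x)-\med_v|=\min_c\sum_{x\in\lfs_v}|w(x)-c|$. It satisfies
\begin{equation}\label{eq:M}
M_v\le\dev_v\le2M_v,\qquad M_v\le w_v,\qquad M_{v_L}+M_{v_R}\le M_v.
\end{equation}
The bound $\dev_v\le2M_v$ holds since $|w_v-N_v\med_v|\le M_v$. The others follow from the minimality of $M_v$.

\section{Hiding Weight under a Split Quality Constraint}\label{sec:hide}

A lower bound needs weight that basic queries do not see. The obstacle is that under split quality $q$, a concentrated weight must be shared between both children of a node. It therefore leaks into every subtree, where basic queries might detect it. We stop the leak by adding a small fixed background pattern. Once the hidden weight in a subtree is small relative to the background, all of it can be passed to one child.

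Fix $1/2<p<q<1$ and $\nu>0$, and consider a complete binary tree. A \emph{density} assigns a number $\mu_v\ge0$ to each node, so that an internal node has the average density of its children, and sibling leaves have equal densities. It defines the leaf weights $w(x):=\mu_x$ for left leaves and $w(x):=\mu_x+2\nu$ for right leaves. In this section we do not normalize $w$, since scaling does not affect the split quality. As $(|t-\nu|+|t+\nu|)/2=\max(|t|,\nu)$, each internal node satisfies
\begin{equation}\label{eq:Delta}
\Delta_v:=\frac{\dev_v}{N_v}=\frac1{N_v}\sum_{x\in\lfs_v}\max(|\mu_x-\mu_v|,\nu).
\end{equation}
Split quality $q$ means that $\Delta_u\le2q\Delta_v$ for each child $u$ of $v$.

We generate densities from the top down. A node of density $\mu$ takes one of the following steps, and an independent fair coin decides which child receives which value.
\begin{itemize}
\item An \emph{even step} gives the children $\mu$ and $\mu$.
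\item A \emph{cascade step} gives them $2p\mu$ and $2(1-p)\mu$. The former child is called \emph{heavy}.
\item A \emph{masking step} is a cascade step if $\mu>a:=(p-1/2)\nu$. Otherwise it gives them $2\mu$ and $0$.
\end{itemize}

Let $\sigma:=(1-p/q)/3$. Fix $\ell=\ell(p,q)$ such that $\ell$ levels of cascade steps put at least a $1-\sigma$ fraction of the density on at most a $\sigma$ fraction of the resulting nodes. Such an $\ell$ exists by the law of large numbers: take the nodes reached through at least $(p+1/2)\ell/2$ heavy children. A \emph{cap} is a subtree with $\ell$ levels of cascade steps followed by one or more levels of even steps. A \emph{mask} of length $n$ is a subtree with $n$ levels of masking steps followed by caps.

\begin{lemma}\label{lem:quality}
Suppose that the nodes of some pruning are roots of caps, and that each node above them takes one of the three steps. Then the tree has split quality $q$. Moreover, with $\phi(\mu):=\mu+\max(\mu,\nu)$, each node $v$ in or above this pruning satisfies
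\begin{equation}\label{eq:phi}
(p/q)\,\phi(\mu_v)\le\Delta_v\le\phi(\mu_v).
\end{equation}
\end{lemma}
\begin{proof}
Each summand in Eq.~(\ref{eq:Delta}) is at most $\mu_x+\max(\mu_v,\nu)$, which gives the upper bound. By the choice of $\ell$, there is a set $A\subseteq\lfs_v$ with $|A|\le\sigma N_v$ and $\sum_{x\in\lfs_v\setminus A}\mu_x\le\sigma N_v\mu_v$. Bound the summands from below by $\mu_x-\mu_v$ on $A$, and by $\max(\mu_v,\nu)-\mu_x$ elsewhere. This gives
\[
\Delta_v\ge(1-3\sigma)\mu_v+(1-\sigma)\max(\mu_v,\nu)\ge(p/q)\,\phi(\mu_v).
\]

Now let $u$ be a child of $v$, and suppose first that $v$ is strictly above the caps. If $\mu_u\le2p\mu_v$, then $\phi(\mu_u)\le2p\,\phi(\mu_v)$. Otherwise $\mu_u\le2a\le\nu$, and so $\phi(\mu_u)\le2a+\nu=2p\nu\le2p\,\phi(\mu_v)$. In both cases Eq.~(\ref{eq:phi}) gives $\Delta_u\le2q\Delta_v$.

Next, suppose that $v$ is in a cap and that $k\ge1$ cascade levels remain. Let $Y_k$ be a product of $k$ independent factors, each uniform on $\{2p,2(1-p)\}$. The factors have mean $1$, so by Jensen's inequality,
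\[
\Delta_u=\E\max(\mu_u|Y_{k-1}-1|,\nu)\le2p\,\E\max(\mu_v|Y_{k-1}-1|,\nu)\le2p\,\E\max(\mu_v|Y_k-1|,\nu)=2p\Delta_v.
\]
Lastly, if only even steps remain, then $\Delta_u\le\nu=\Delta_v$.
\end{proof}

A mask preserves the total density below its root, but leaves almost all of its nodes with density zero.

\begin{lemma}\label{lem:mask}
Let $\rho:=(\sqrt{2p}+\sqrt{2(1-p)})/2<1$. In a mask of length $n$ with root density $\mu$, each fixed leaf $x$ satisfies
\[
\P[\mu_x>0]\le\rho^n\max\Big(1,\sqrt{\mu/(2(1-p)a)}\Big).
\]
\end{lemma}
\begin{proof}
Assume that $\mu>0$, and let $u$ be the ancestor of $x$ that is $n$ levels below the root of the mask. Since $1/\sqrt2\le\rho$, each masking step multiplies the expected square root of the density by at most $\rho$. Hence $\E\sqrt{\mu_u}\le\rho^n\sqrt\mu$. A density of at most $a$ either doubles or vanishes, so $\mu_u>0$ implies $\mu_u\ge\min(\mu,2(1-p)a)$. Since $\mu_x>0$ implies $\mu_u>0$, Markov's inequality completes the proof.
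\end{proof}

\section{Main result: the query exponent}\label{sec:main}

The exponent in Eq.~(\ref{eq:gamma}) has a simple informal explanation. After $d$ cascade steps with $p\approx q$, most of the weight lies on about $2^{dH(q)}$ of the $2^d$ nodes. A pruning of size $K\approx2^{dH(q)}$ can isolate these nodes. If all the other nodes are masked, then finding even one of them takes $2^d/K\approx K^{1/H(q)-1}$ basic queries. To defeat $h$ higher-order queries, we use somewhat more than $h$ independent copies, each with a pruning budget of about $K/h$. The following theorem makes this precise.

\begin{theorem}\label{thm:lower}
Fix $q\in(1/2,1)$, $\alpha\in[0,1)$ and $\eta>0$. For every sufficiently large $K$ and every $\nu\in[1/\log^2K,\,1/4]$, there are a complete binary tree with $K^{O(1)}$ leaves and a random target $w$ such that:
\begin{itemize}
\item The tree always has split quality $q$, and $\nu/2\le\opt\le2\nu$.
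\item For any algorithm with at most $K^\alpha$ higher-order queries and at most $K^{\gamma(q,\alpha)-\eta}$ basic queries, with probability at least $0.99$, both $\dev_{P_o}\ge1$ and $\normone{w_o-w}\ge1$.
\end{itemize}
\end{theorem}

Take $\nu=1/\log^2K$. On these targets, an algorithm with the guarantees of \texttt{AWP} outputs a discrepancy of $O(1/\log K)$ after $K^{3+o(1)}$ basic queries. It must therefore make more than $K^\alpha$ higher-order queries whenever $\gamma(q,\alpha)>3$.

The matching algorithm, \algname, is listed in Alg.~\ref{alg:probe}. It grows a pruning that may be larger than $K$, and then selects a coarser one. A \emph{probe} from a node $v$ draws $k$ uniformly from $\{1,\ldots,d\}$ and walks $k$ steps down from $v$, choosing each child uniformly. If it meets a leaf in fewer than $k$ steps, its value is $Z:=0$. Otherwise it ends at some $z\in V_k(v)$, queries a uniformly random $x\in\lfs_z$, and has the value $Z:=2^kN_zw(x)$. Note that $\E Z\le w_v$.

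The algorithm receives a parameter $\lambda\ge1$ such that $G:=1/(1+\lambda)<H(q)$. Let $\theta=\theta(q,G)$ be the constant in Lemma~\ref{lem:entropy} below. Set $\xi:=\epsilon/22$, let $d$ be the smallest integer with $2q^d<\xi/K$, and define
\[
B:=\Big(\frac{2d^2}{\xi}\Big)^{1/\theta},\quad
\Lambda:=\frac{64d^2B^{1+\lambda}(d+\ln\frac2\delta)}{\xi},\quad
n_s:=\Big\lceil\Lambda\Big(\frac{2sK}{\xi}\Big)^{\lambda}\Big\rceil,\quad
\bar n:=\Big\lceil\frac{d+\ln\frac4\delta}{2\xi^2}\Big\rceil.
\]
To \emph{test} $v$ at scale $s$, the algorithm makes $n_s$ independent probes from $v$. The node \emph{passes} if their average value is at least $\xi s/(4d^2)$.

\begin{algorithm}[t]
\caption{\algname: finding a pruning with few higher-order queries}\label{alg:probe}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $T$; $K\ge2$; a higher-order budget $h\in\{0,\ldots,K-1\}$; $\epsilon,\delta\in(0,1/2)$; $q$; $\lambda$.
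\STATE $P\leftarrow\{\text{root}\}$; $\omega\leftarrow d/(h+1)$.
\WHILE{$P$ has an internal node $v$ with $|v|<d$ and $w_v>\omega$}
\STATE Replace $v$ by its children, and obtain their weights with one higher-order query.
\ENDWHILE
\FOR{$s=\omega/2,\omega/4,\ldots$, as long as $2s\ge\xi/K$}
\WHILE{$P$ has an internal node $v$ with $|v|<d$ that was not tested at scale $s$}
\STATE Test $v$ at scale $s$. If it passes, replace it by its children.
\ENDWHILE
\ENDFOR
\STATE For each $v\in P$, query $\bar n$ independent uniform leaves $x_{v,1},\ldots,x_{v,\bar n}\in\lfs_v$.
\STATE Find $(P_o,\hat f)$ minimizing $\hat L(f):=\sum_{v\in P}\frac{N_v}{\bar n}\sum_i|w(x_{v,i})-f(x_{v,i})|$ over pairs $(P',f)$, where $P'$ is a pruning with $|P'|\le K$ that splits only nodes split by $P$, and $f\ge0$ is constant on each node of $P'$.\label{line:erm}
\STATE Return $P_o$ and $w_o:=\hat f/\normone{\hat f}$ (the uniform distribution if $\hat f=0$).
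\end{algorithmic}
\end{algorithm}

Line~\ref{line:erm} can be implemented in time polynomial in $|P|$, $\bar n$ and $K$, using weighted medians and dynamic programming over the tree.

\begin{theorem}\label{thm:upper}
Fix $q\in(1/2,1)$ and $\lambda\ge1$ with $\lambda>1/H(q)-1$. There is a constant $C=C(q,\lambda)$ such that on every tree of split quality $q$:
\begin{itemize}
\item With probability at least $1-\delta$, both $\dev_{P_o}$ and $\normone{w_o-w}$ are at most $2\,\opt+\epsilon$.
\item \algname\ makes at most $h$ higher-order queries.
\item Its expected number of basic queries is at most $K\big(\frac K{h+1}\big)^{\lambda-1}\big(\frac{\log K}{\epsilon}\big)^C\log\frac1\delta$.
\end{itemize}
\end{theorem}

The two theorems match. Fix $c\ge2$ and $\epsilon\in(0,1/2)$, and require that $\dev_{P_o}\le c\cdot\opt+\epsilon$ with probability $2/3$, using at most $K^\alpha$ higher-order queries. The optimal worst-case number of basic queries is then $K^{\gamma(q,\alpha)+o(1)}$. For the lower bound, take $\nu=1/(4c)$. For the upper bound, take $h=\lfloor K^\alpha\rfloor$ and $\delta=1/6$, let $\lambda$ approach $\max(1,1/H(q)-1)$, and stop \algname\ at six times its expected query bound.

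Our last theorem shows that the restriction to $c\ge2$ is needed, for any basic query budget that is independent of $|S|$. It is proved in Appendix~\ref{app:two}.

\begin{theorem}\label{thm:two}
For any $q\in(1/2,1)$ and $c\in[1,2)$, there is an $\epsilon>0$ such that the following holds for infinitely many $K$ and for every $m$. There are a tree and a random target, always of split quality $q$, on which any algorithm with at most $\epsilon K$ higher-order queries and at most $m$ basic queries has $\dev_{P_o}>c\cdot\opt+\epsilon$ with probability at least $2/3$.
\end{theorem}

\section{Analysis}\label{sec:analysis}

We prove Theorem~\ref{thm:lower} first, and then Theorem~\ref{thm:upper}. Both of our lower bounds use random targets of the following form. There is a fixed pruning, whose nodes we call \emph{blocks}. The total weight of each block is deterministic, and the weights in different blocks are independent. There are also a fixed function $w^0$ and a number $\pi$ such that $\P[w(x)\ne w^0(x)]\le\pi$ for each leaf $x$.

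Call a block \emph{revealed} once a higher-order query has been made strictly below it. In the \emph{blind run} of an algorithm, a basic query to a leaf $x$ in an unrevealed block is answered by $w^0(x)$, and all other queries are answered correctly. We may assume that the algorithm respects its budgets and produces a valid output on every sequence of answers.

\begin{lemma}\label{lem:blind}
Given the coins of the algorithm and any prefix of the blind run, the unrevealed blocks have their original distribution. If the algorithm makes at most $m$ basic queries, then the blind run equals the true run with probability at least $1-m\pi$.
\end{lemma}
\begin{proof}
Fix the coins. Higher-order queries at or above the blocks have deterministic answers. Hence the event that the blind run starts with a given transcript depends only on the blocks revealed in that transcript. This proves the first statement. It follows that each basic query in the blind run is answered incorrectly with probability at most $\pi$, and a union bound gives the second statement.
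\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The exponent $\gamma:=\gamma(q,\alpha)$ is the maximum of the affine function $b+(1-b)(1/H(q)-1)$ over $b\in[\alpha,1]$. By continuity, we can fix $b\in(\alpha,1)$, $p\in(\max(1/2,3q/4),q)$ and $H_1\in(H(p),1)$ such that
\begin{equation}\label{eq:choice}
b+(1-b)(1/H_1-1)>\gamma-\eta.
\end{equation}
In this proof, let $j:=\lfloor b\log K\rfloor$, $J:=2^j$ and $d:=\lfloor(1-b)\log(K)/H_1\rfloor$. By Lemma~\ref{lem:mask} and since $\nu\ge1/\log^2K$, there is an $n=O(\log K)$ such that in a mask of length $n$ with root density at most $2^d$, each leaf has a positive density with probability at most $2^{-d}$.

The tree has height $j+d+n+\ell+1$, so it has $N=K^{O(1)}$ leaves. The root has density $1-\nu$. The first $j$ levels take even steps, and the blocks are the $J$ nodes at depth $j$. The next $d$ levels take cascade steps. We call the nodes at depth $j+d$ \emph{sites}. A site is \emph{open} if the path from its block includes at least $pd-d^{2/3}$ heavy children. Each open site is the root of a cap, and each other site is the root of a mask of length $n$.

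The target is the weighting of Section~\ref{sec:hide} divided by $N$, which has total weight $1$. By Lemma~\ref{lem:quality}, the tree has split quality $q$. We call $N_v\mu_v/N$ the \emph{mass} of $v$. By the standard entropy bound on binomial sums, the number $W$ of open sites in a block, which is deterministic, satisfies $W\le2^{dH(p-d^{-1/3})}=2^{d(H(p)+o(1))}$.

\textbf{Claim 1}: $\nu/2\le\opt\le2\nu$.

\textbf{Proof of Claim 1}: Since $H_1<1$, we have $K=o(J2^d)$. Thus at least half of the leaves lie below internal nodes of any pruning of size at most $K$. These nodes have $\Delta_v\ge\nu$, which gives the lower bound.

Let $Q$ split exactly the ancestors of the open sites and the $\ell$ cascade levels of their caps. The number of split nodes is at most
\[
JW(j+d+2^\ell)\le K^{b+(1-b)H(p)/H_1+o(1)}=o(K).
\]
A node of $Q$ below an open site has $\Delta_v=\nu$. Any other node of $Q$ is a union of sites that are not open, and it has $\Delta_v\le2\mu_v+\nu$ by Eq.~(\ref{eq:phi}). By Hoeffding's inequality, the total mass of these sites is at most
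\[
\P[\mathrm{Bin}(d,p)<pd-d^{2/3}]\le e^{-2d^{1/3}}\le\nu/2.
\]
Hence $\dev_Q\le2\nu$, which proves Claim 1.

\textbf{Claim 2}: The blind run equals the true run with probability $1-o(1)$.

\textbf{Proof of Claim 2}: Let $w^0$ be $0$ on left leaves and $2\nu/N$ on right leaves. Then $w(x)\ne w^0(x)$ exactly when $\mu_x>0$. A fixed site is open with probability $W2^{-d}$, so we may take $\pi:=(W+1)2^{-d}$. For large $K$,
\[
1/\pi\ge2^{d(1-H_1)}=\Omega\big(K^{(1-b)(1/H_1-1)}\big).
\]
This allows only $o(1/\pi)$ basic queries in total, so Claim 2 as stated covers that budget alone. To cover the full budget $m\le K^{\gamma-\eta}$, which is $o(J/\pi)$ by Eq.~(\ref{eq:choice}), we use the following stronger claim in its place.

\textbf{Claim 3}: Call a block \emph{exposed} in the true run if it is revealed, or if a basic query in it hits a leaf with $\mu_x>0$. There is a random set of \emph{bad} blocks, containing all exposed blocks and of expected size $o(J)$, with the following properties. The sites that are split by $P_o$ and are not in bad blocks have expected total mass $o(1)$. The set $A$ of leaves that have $\mu_x>0$ and are not in bad blocks has $\E\,w_o(A)=o(1)$.

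\textbf{Proof of Claim 3}: Let $\zeta:=\max(m\pi/J,\ K/(J2^d),\ \pi)^{1/2}=o(1)$. Call a block \emph{crowded} in a run if it receives more than $m/(\zeta J)$ basic queries, or $P_o$ splits more than $K/(\zeta J)$ of its sites, or $w_o$ gives it a weight of more than $1/(\zeta J)$. Any run has at most $3\zeta J$ crowded blocks.

For a block $i$, define the \emph{$i$-blind run} as follows. Queries strictly below $i$, of both types, are answered according to $w^0$, and all other queries are answered correctly. This run is independent of the weights in block $i$. Call $i$ \emph{unlucky} if one of the first $\lfloor m/(\zeta J)\rfloor$ basic queries that this run makes in $i$ is to a leaf with $\mu_x>0$. By independence, this has probability at most $m\pi/(\zeta J)\le\zeta$.

Call a block bad if it is unlucky, or if it is revealed or crowded in the true run. The expected number of bad blocks is at most $K^\alpha+4\zeta J=o(J)$, since $b>\alpha$. The true run and the $i$-blind run agree until $i$ is exposed. If $i$ is exposed but is neither revealed nor crowded, then the query that first exposes it makes it unlucky. Thus a block $i$ that is not bad is never exposed, its $i$-blind run equals the true run, and it is not crowded in that run.

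It therefore suffices to bound the contribution of each block $i$ in the $i$-blind run, on the event that $i$ is not crowded in that run. Each fixed site has expected mass at most $1/(J2^d)$. By independence, the split sites of $i$ contribute an expected mass of at most $K/(\zeta J^22^d)\le\zeta/J$. Similarly, the leaves of $i$ with $\mu_x>0$ receive from $w_o$ an expected weight of at most $\pi/(\zeta J)\le\zeta/J$. Summing over $i$ proves Claim 3.

By Claim 3 and Markov's inequality, the following holds with probability $1-o(1)$. The bad blocks have total mass $o(1)$, so do the sites split by $P_o$, and $w_o(A)=o(1)$. The nodes of $P_o$ at or above the sites then have total mass at least $1-\nu-o(1)$. By Eq.~(\ref{eq:phi}), the discrepancy of each of them is at least $2p/q\ge3/2$ times its mass. Hence $\dev_{P_o}\ge9/8-o(1)$. In addition, $w(A)\ge1-\nu-o(1)$, and so $\normone{w_o-w}\ge2(w(A)-w_o(A))\ge3/2-o(1)$.
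\end{proof}

We turn to the upper bound. If the discrepancy were superadditive, split quality $q$ would force it to spread over the tree at an entropy rate of at least $H(q)$ bits per level. However, one split can nearly double the total discrepancy \citep{BS}. The next lemma shows that such increases are rare, in any tree. Define the \emph{excess} of an internal node by $e_u:=(\dev_{u_L}+\dev_{u_R}-\dev_u)_+$, and set $e_u:=0$ for leaves. The proof is given in Appendix~\ref{app:excess}.

\begin{lemma}\label{lem:excess}
For any tree, any target, any node $v$ and any $k\ge1$, we have $\sum_{t<k}\sum_{u\in V_t(v)}e_u\le9k^{3/4}\dev_v$.
\end{lemma}

Since this bound is $o(k)$, the entropy rate survives.

\begin{lemma}\label{lem:entropy}
For $q\in(1/2,1)$ and $0<G<H(q)$, there is a $\theta=\theta(q,G)\in(0,1]$ such that in any tree of split quality $q$, for all nodes $v$ and all $j\ge0$,
\[
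\sum_{u\in V_j(v)}M_u^{1+\theta}\le2\cdot2^{-\theta Gj}M_v^{1+\theta}.
\]
\end{lemma}
\begin{proof}
Fix $G<G_1<G_2<H(q)$, and let $\zeta:=(2^{-G}-2^{-G_1})/2$. The function $\tau\mapsto\log(q^{1+\tau}+(1-q)^{1+\tau})$ vanishes at zero and has derivative $-H(q)$ there. We can thus fix $\tau\in(0,1]$ with $q^{1+\tau}+(1-q)^{1+\tau}\le2^{-\tau G_2}$. Fix an integer $k$ so large that $F:=\exp(18k^{3/4}/\zeta)$ satisfies $(2F)^22^{-\tau(G_2-G_1)k}\le\zeta$, and set $\theta:=1/k$.

The case $M_v=0$ is trivial, so assume that $M_v>0$. For $u\in V_k(v)$, let $t_u:=M_u/M_v$. By Eq.~(\ref{eq:M}), $\sum_ut_u\le1$. Let $\kappa_z:=1+e_z/\dev_z$, with $\kappa_z:=1$ if $\dev_z=0$. Let $\Pi_u$ be the product of $\kappa_z$ over the path from $v$ to the parent of $u$.

\textbf{Claim 1}: The sum of $t_u$ over the nodes with $\Pi_u>F$ is at most $\zeta$.

\textbf{Proof of Claim 1}: We have $M_z\ln\kappa_z\le e_z$, since $M_z\le\dev_z$. By Eq.~(\ref{eq:M}) and Lemma~\ref{lem:excess},
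\[
\sum_ut_u\ln\Pi_u\le\frac1{M_v}\sum_{i<k}\sum_{z\in V_i(v)}M_z\ln\kappa_z\le\frac{9k^{3/4}\dev_v}{M_v}\le18k^{3/4}.
\]
Claim 1 follows by Markov's inequality.

\textbf{Claim 2}: The sum of $t_u$ over the nodes with $\Pi_u\le F$ and $t_u>2^{-G_1k}$ is at most $\zeta$.

\textbf{Proof of Claim 2}: If $\dev_z>0$, then $\dev_{z_L}/(\kappa_z\dev_z)$ and $\dev_{z_R}/(\kappa_z\dev_z)$ lie in $[0,q]$ and sum to at most $1$. By monotonicity and convexity, their $(1+\tau)$-th powers sum to at most $q^{1+\tau}+(1-q)^{1+\tau}\le2^{-\tau G_2}$. By induction on the level,
\[
\sum_{u\in V_k(v)}(\dev_u/\Pi_u)^{1+\tau}\le2^{-\tau G_2k}\dev_v^{1+\tau}.
\]
Since $t_u\le2\dev_u/\dev_v$, we get $\sum_{u:\Pi_u\le F}t_u^{1+\tau}\le(2F)^22^{-\tau G_2k}$. The nodes in the claim have $t_u\le2^{\tau G_1k}t_u^{1+\tau}$, so Claim 2 follows from the choice of $k$.

All the remaining nodes have $t_u^\theta\le2^{-G_1}$. Therefore $\sum_ut_u^{1+\theta}\le2\zeta+2^{-G_1}=2^{-G}$. Thus every $k$ levels multiply $\sum_uM_u^{1+\theta}$ by at most $2^{-G}$, and by Eq.~(\ref{eq:M}) no level increases this sum. The lemma follows, since $2^{-G\lfloor j/k\rfloor}\le2\cdot2^{-\theta Gj}$.
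\end{proof}

Define the \emph{gain} of an internal node by $g_u:=M_u-M_{u_L}-M_{u_R}\ge0$. The gains of the descendants of $v$ sum to $M_v$. Call $u$ \emph{large} if $g_u\ge\xi/K$. We next show that the tests find almost all of the gain of the large nodes. From here on, $d$ is the parameter of \algname.

\begin{lemma}\label{lem:found}
Suppose that $T$ has split quality $q$. With probability at least $1-\delta/2$, the large nodes that are not split by the final pruning $P$ of \algname\ have a total gain of at most $2\xi$.
\end{lemma}
\begin{proof}
Since $M_u\le\dev_u\le2q^{|u|}$, each node with $M_u\ge\xi/K$ has $|u|<d$. This includes all large nodes. Note also that $\sum_{|v|<d}M_v\le d$.

Let $U$ be the set of large nodes $u$ such that $M_u\le B2^{-G(|u|-|v|)}M_v$ for every ancestor $v$ of $u$. For fixed $v$ and $j$, Lemma~\ref{lem:entropy} shows that the nodes $u\in V_j(v)$ violating this inequality have $\sum M_u\le2B^{-\theta}M_v$. Summing over $j<d$ and $|v|<d$, and using $g_u\le M_u$, the large nodes outside $U$ have a total gain of at most $2d^2B^{-\theta}=\xi$.

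Let $\Gamma_v$ be the total gain of the descendants of $v$ that are in $U$. Call $v$ \emph{rich} if $\Gamma_v>\xi M_v/d$. The nodes of $U$ that have an ancestor which is not rich have a total gain of at most $\sum_{|v|<d}\xi M_v/d\le\xi$. It remains to show that $P$ splits every node whose ancestors are all rich.

A rich node $v$ has a large descendant, so it is internal, $M_v\ge\xi/K$ and $|v|<d$. If the first loop does not split it, then $M_v\le w_v\le\omega$. In this case, exactly one of the scales, denoted $s(v)$, satisfies $s(v)<M_v\le2s(v)$.

\textbf{Claim}: Such a node $v$ fails the test at scale $s=s(v)$ with probability at most $2^{-d}\delta/2$.

\textbf{Proof of Claim}: Every node $z$ has $M_z\ge w_z-N_z\med_z$. Together with $M_u\le w_u$, this gives $g_u\le N_{u_L}\med_{u_L}+N_{u_R}\med_{u_R}$. For $u\in U$ we can thus write $g_u=g'_{u_L}+g'_{u_R}$, where $0\le g'_z\le N_z\med_z$. Set $g'_z:=0$ if the parent of $z$ is not in $U$.

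For a probe from $v$ that ends at $z\in V_k(v)$ and finds $w(x)\ge\med_z$, let $Z':=2^kg'_z$. For any other probe let $Z':=0$. Then $0\le Z'\le Z$. The probe ends at $z$ with probability $2^{-k}/d$, and at least half of the leaves of $z$ have $w(x)\ge\med_z$. Hence
\[
\E Z'\ge\Gamma_v/(2d)\ge\xi s/(2d^2),
\]
which is twice the threshold of the test. If $Z'>0$, then the parent $u$ of $z$ is in $U$, and so $2^{k-1}\le(BM_v/M_u)^{1+\lambda}$. Since $M_u\ge\xi/K$,
\[
Z'\le2^kM_u\le2B^{1+\lambda}M_v(M_v/M_u)^\lambda\le4sB^{1+\lambda}(2sK/\xi)^\lambda=:Z_{\max}.
\]
By the multiplicative Chernoff bound, the test fails with probability at most
\[
\exp\Big(-\frac{n_s\E Z'}{8Z_{\max}}\Big)\le\exp\Big(-\frac{\Lambda\xi}{64d^2B^{1+\lambda}}\Big)\le2^{-d}\delta/2,
\]
which proves the claim.

We may view the outcomes of all possible tests as drawn in advance. There are fewer than $2^d$ rich nodes, so with probability at least $1-\delta/2$ none of the failures in the claim occurs. Consider a path of rich nodes that starts at the root. The first loop splits an initial segment of it. Along the rest, $M_v$ is non-increasing, and hence so is $s(v)$. By induction along the path, each node $v$ has entered $P$, and has been split, by the end of scale $s(v)$.
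\end{proof}

It remains to analyze the final selection and to count the queries.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F_v$ be the distribution function of the weight of a uniform leaf of $v$, and let $\hat F_v$ be its empirical version based on $\bar n$ samples. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} states that $\P[\sup|\hat F_v-F_v|>\xi]\le2e^{-2\bar n\xi^2}$. Since $|P|\le2^d$, with probability at least $1-\delta/2$ we have $\sup|\hat F_v-F_v|\le\xi$ for all $v\in P$. Assume this event and the event of Lemma~\ref{lem:found}.

Let $L(f):=\normone{f-w}$, for $f$ constant on each node of $P$. As functions of the value $t$ of $f$ on $v\in P$, the losses $L$ and $\hat L$ have derivatives $N_v(2F_v(t)-1)$ and $N_v(2\hat F_v(t)-1)$ almost everywhere. Hence, for any two such functions,
\begin{equation}\label{eq:diff}
L(f)-L(f')\le\hat L(f)-\hat L(f')+2\xi\normone{f-f'}.
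\end{equation}

Let $Q$ attain $\opt$, and let $Q'$ split exactly the nodes that are split by both $Q$ and $P$. Let $f'$ equal $\med_v$ on each $v\in Q'$. Then $(Q',f')$ is feasible in line~\ref{line:erm}, and $L(f')=\sum_{v\in Q'}M_v\le1$. This sum exceeds $\sum_{v\in Q}M_v\le\opt$ by the total gain of the nodes that are split by $Q$ and not by $P$. The large nodes among them contribute at most $2\xi$, and the others at most $K\cdot\xi/K$. Thus $L(f')\le\opt+3\xi$.

By Eq.~(\ref{eq:diff}), $L(\hat f)-L(f')\le2\xi(L(\hat f)+L(f'))$. Since $\xi\le1/4$ and $L(f')\le1$, this gives $L(\hat f)\le L(f')+8\xi\le\opt+\epsilon/2$. By Eq.~(\ref{eq:M}), $\dev_{P_o}\le2\sum_{v\in P_o}M_v\le2L(\hat f)$. Also, $\normone{w_o-w}\le L(\hat f)+|1-\normone{\hat f}|\le2L(\hat f)$. This proves the first statement.

Each level has fewer than $1/\omega$ nodes with $w_v>\omega$. The first loop thus makes fewer than $d/\omega=h+1$ queries, which proves the second statement.

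By Markov's inequality, $v$ passes at scale $s$ with probability at most $4d^2w_v/(\xi s)$. Summing over $|v|<d$ and over all scales that are at least $s$, the expected size of $P$ at the end of scale $s$ is at most $h+1+8d^3/(\xi s)\le9d^3/(\xi s)$. The number of nodes tested at scale $s$ is at most twice this size. Since $\lambda\ge1$ and $s\le\omega$, the expected number of queries at scale $s$ is at most
\[
\frac{18d^3}{\xi s}\cdot2\Lambda\Big(\frac{2sK}{\xi}\Big)^\lambda\le\frac{36d^3\Lambda}{\xi}\Big(\frac{2K}{\xi}\Big)^\lambda\Big(\frac d{h+1}\Big)^{\lambda-1}.
\]
There are at most $1+\log(dK/\xi)$ scales. The last one has $s\ge\xi/(2K)$, so the final sampling takes at most $18d^3K\bar n/\xi^2$ queries in expectation. Finally, $d=O(\log(K/\epsilon))$, and both $\Lambda$ and $\bar n$ are at most $(d/\epsilon)^{O(1)}\log(1/\delta)$, with constants that depend only on $q$ and $\lambda$. This proves the third statement.
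\end{proof}

\section{Conclusions}

Under the split quality assumption, the rate at which basic queries can replace higher-order queries is determined by the entropy $H(q)$. When $H(q)>1/2$, higher-order queries do not improve the query exponent. When $H(q)<1/2$, reducing their number below $K$ by a factor of $K^t$ multiplies the number of basic queries by $K^{t(1/H(q)-2)+o(1)}$. Our bounds settle the exponent of $K$ and the approximation factor at a fixed accuracy. The optimal dependence on $\epsilon$, when $\epsilon$ is polynomially small in $K$, remains open.

\appendix

\section{Proof of Lemma~\ref{lem:excess}}\label{app:excess}

\begin{proof}
If $\dev_v=0$, then all the excesses vanish. Otherwise let $f:=w-w_v/N_v$ on $\lfs_v$. Then $\normone{f}=\dev_v$, and $f$ has the same discrepancies as $w$ below $v$. Write $f_u:=\sum_{x\in\lfs_u}f(x)$.

Draw $X\in\lfs_v$ with $\P[X=x]=|f(x)|/\dev_v$. Let $u_t$ be the ancestor of $X$ in $V_t(v)$, or $X$ itself if there is no such ancestor. Let $r_t>0$ be the average of $|f|$ on $\lfs_{u_t}$, and define
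\[
y_t:=\frac{r_t}{|f(X)|},\qquad z_t:=\frac{f_{u_t}}{N_{u_t}r_t},\qquad \psi_t:=\min\big(1,\ y_t\,(z_t\,\mathrm{sgn}f(X))_+\big).
\]
Then $\E y_t\le1$, and $z_t=\E[\mathrm{sgn}f(X)\mid u_t]$ is a martingale with values in $[-1,1]$.

For real numbers $b,c$, we have $|b-c|=|b|+|c|-2\min(|b|,(c\,\mathrm{sgn}\,b)_+)$. Apply this with $b=f(x)$ and with $c$ the mean of $f$ on a node. For an internal node $u\in V_t(v)$, we get
\[
\dev_{u_L}+\dev_{u_R}-\dev_u=\big(|f_{u_L}|+|f_{u_R}|-|f_u|\big)+2\dev_v\,\E\big[\mathbf 1\{u_t=u\}(\psi_t-\psi_{t+1})\big].
\]
The first term is non-negative, and its sum over $u$ telescopes to at most $\normone{f}$. Thus the sum in the lemma is at most
\begin{equation}\label{eq:ex}
\dev_v\Big(1+2\sum_{t<k}\E(\psi_t-\psi_{t+1})_+\Big).
\end{equation}
Let $\beta_t:=(1-r_{t+1}/r_t)_+$, so that $y_{t+1}\ge(1-\beta_t)y_t$. Replacing $y_t$ by $y_{t+1}$ in $\psi_t$ decreases it by at most $\beta_t\min(1,y_t)$. Replacing $z_t$ by $z_{t+1}$ afterwards changes it by at most $\min(1,y_{t+1}|z_{t+1}-z_t|)$. Therefore
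\begin{equation}\label{eq:psi}
(\psi_t-\psi_{t+1})_+\le\beta_t\min(1,y_t)+\sqrt{y_{t+1}|z_{t+1}-z_t|}.
\end{equation}

For the second term, note that $\sum_t\E(z_{t+1}-z_t)^2\le1$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\sum_{t<k}\E\sqrt{y_{t+1}|z_{t+1}-z_t|}\le\sum_{t<k}\big(\E(z_{t+1}-z_t)^2\big)^{1/4}\le k^{3/4}.
\]

For the first term, we use the inequality $\sqrt R\,e^{(1-R)_+^2/8}\le(1+R)/2$ for $R\ge0$. For $R\ge1$ this is the AM--GM inequality. For $R<1$ it follows from $4R/(1+R)^2\le1-(1-R)^2/4\le e^{-(1-R)^2/4}$.

Suppose that $u_t=u$ is internal. For a child $u'$, let $R_{u'}$ be the ratio between the averages of $|f|$ on $u'$ and on $u$. Then $u_{t+1}=u'$ with probability $R_{u'}N_{u'}/N_u$. Hence
\[
\E\big[\sqrt{r_t/r_{t+1}}\,e^{\beta_t^2/8}\mid u_t=u\big]=\sum_{u'}\frac{N_{u'}}{N_u}\sqrt{R_{u'}}\,e^{(1-R_{u'})_+^2/8}\le\sum_{u'}\frac{N_{u'}}{N_u}\cdot\frac{1+R_{u'}}2=1.
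\]
If $u_t$ is a leaf, this conditional expectation equals $1$. Let $A_t:=\sum_{i\ge t}\beta_i^2$. Since $r_i=|f(X)|$ for all large $i$, applying the bound at each level from $t$ onward gives $\E[\sqrt{y_t}\,e^{A_t/8}]\le1$. Since $A_t-A_{t+1}=\beta_t^2$, we also always have $\sum_t\beta_t^2e^{-A_t/8}\le\int_0^\infty e^{-A/8}\,dA=8$. Using $\min(1,y_t)^2\le\sqrt{y_t}$ and the Cauchy--Schwarz inequality,
\[
\sum_{t<k}\E[\beta_t\min(1,y_t)]\le\Big(\sum_{t<k}\E[\sqrt{y_t}\,e^{A_t/8}]\Big)^{1/2}\Big(\E\sum_{t<k}\beta_t^2e^{-A_t/8}\Big)^{1/2}\le\sqrt{8k}.
\]
By Eq.~(\ref{eq:ex}) and Eq.~(\ref{eq:psi}), the sum in the lemma is at most $(1+2\sqrt{8k}+2k^{3/4})\dev_v\le9k^{3/4}\dev_v$.
\end{proof}

\section{Optimality of the factor 2}\label{app:two}

We construct nodes that look alike under basic queries. Splitting one of them removes its discrepancy, unless it holds masked weight, in which case the split gains almost nothing.

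\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $p\in(1/2,q)$. Let $k$ be a power of two that is large in terms of $q$ and $c$, and set $\nu:=k^{-3}$ and $\epsilon:=1/(2k^3)$. Let $J$ be any power of two, and set $K:=J(2k(k-1)+1)$. Let $L$ be a power of two. Below, $O(\cdot)$ hides absolute constants, and $o(1)$ refers to $L\to\infty$ with all other parameters fixed.

The top of the tree is a complete binary tree whose $Jk^2$ bottom nodes are called \emph{units}. The nodes that cover $k$ units are called \emph{groups}, and the $J$ nodes that cover $k^2$ units are the blocks. Each unit has a complete left subtree with $L$ leaves and a complete right subtree with $kL$ leaves. In each block, independently, one uniformly random group and its units are \emph{loaded}.

Both subtrees of each unit are masks of length $\log L-\ell-1$. In a loaded unit their root densities are $1/2$ on the left and $1/(2k)$ on the right. In the other units both are zero. Define the leaf weights as in Section~\ref{sec:hide}, and then add $1$ to each leaf in the right subtree of each unit. The total weight is deterministic and at most $2Jk^3L$. We normalize only at the end.

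By Lemma~\ref{lem:mask}, each leaf has a positive density with probability at most some $\pi=o(1)$. Let $E$ be the event that for every node at most $K$ levels below the root of a mask, at most a $\nu$ fraction of its leaves have a positive density. By Markov's inequality and a union bound, $\P[E]=1-o(1)$. The random target in the theorem is this one, conditioned on $E$.

\textbf{Claim 1}: Under $E$, a node at or above the units that covers $t$ units has discrepancy $2tL(1\pm O(1/k))$. A pruning of size at most $K$ of either subtree of a unit has discrepancy $L(1\pm O(1/k))$ if the unit is loaded, and at most $L/k^2$ otherwise.

\textbf{Proof of Claim 1}: Removing the background term $2\nu$ changes $\dev_v$ by at most $\nu N_v$, which is within the stated errors. We remove it and use $\dev_v=2\sum_{x\in\lfs_v}(w_v/N_v-w(x))_+$. A node that covers $t$ units has a mean weight in $[k/(k+1),1]$. Only the $tL$ leaves in the left subtrees of its units contribute to the sum, and at least a $1-\nu$ fraction of them have weight zero. This gives the first statement. Similarly, a node $v$ at most $K$ levels below the root of a mask has $2(1-\nu)N_v\mu_v\le\dev_v\le2N_v\mu_v$. Over a pruning of the mask, $N_v\mu_v$ sums to $L/2$ if the unit is loaded, and to zero otherwise. This proves Claim 1.

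By Claim 1, if $v$ is at or above the units, then each child of $v$ has at most $1/2+O(1/k)\le q$ times its discrepancy. Within the masks, Lemma~\ref{lem:quality} applies, since adding a constant does not change the discrepancy. Thus the tree has split quality $q$. The pruning that consists of the loaded groups and of the children of all other units has size $K$. Therefore,
\begin{equation}\label{eq:opt2}
\opt\le2JkL(1+O(1/k)).
\end{equation}

\textbf{Claim 2}: With probability at least $3/4-o(1)$, we have $\dev_{P_o}\ge4JkL(1-O(1/k))$.

\textbf{Proof of Claim 2}: The pruning $P_o$ splits at most $K/2$ units, so at least $J(k-1)$ units are not split. Let $Y$ be the number of loaded units among the leftmost $J(k-1)$ of these. Apply Lemma~\ref{lem:blind} to the unconditioned target, where $w^0$ is the weighting with all densities zero. In the blind run, at most $\epsilon K\le J/k$ blocks are revealed, and they contain at most $J$ loaded units. Given this run, each unit in an unrevealed block is loaded with probability $1/k$. Hence $\E Y\le2J$, and $Y\le8J$ with probability at least $3/4$. Passing to the true run and conditioning on $E$ changes this probability by $o(1)$.

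If $Y\le8J$, then at least $Jk+J(k-1)-8J$ units are loaded or are not split. By Claim 1, each of them contributes $2L(1-O(1/k))$ to $\dev_{P_o}$. This proves Claim 2.

For large $k$, Claim 2 and Eq.~(\ref{eq:opt2}) give $\dev_{P_o}-c\cdot\opt\ge(2-c)JkL$. After normalization this is at least $(2-c)/(2k^2)>\epsilon$. Taking $L$ large enough makes the probability at least $2/3$.
\end{proof}

\end{document}
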